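\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\tO}{\widetilde O}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\se}{\mathsf e}
\newcommand{\sW}{\mathsf W}

\title{The Multiscale Single-Index Model:\\ Online SGD at Every Information Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
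\maketitle

\begin{abstract}
The Multiscale Single-Index Model (MSIM) is a depth-$K$ convolutional teacher with non-overlapping filters of size $d$. The main theorem of \cite{B} states that online SGD, with all layers on one timescale, recovers it from $\tO(d^{K-1})$ samples when the activation has information exponent $s=1$. The case $s>1$ was left open. There, the Gaussian approximation of the landscape suggests a sample exponent $s+s^2+\dots+s^K-1$, which is exponential in the depth.

We prove that $\tO(d^{2K-1})$ samples suffice for every $s$, under explicit conditions met by generic activations and by all Hermite polynomials. The algorithm is online spherical SGD with one constant step size, centered labels and filters, and squared outputs when $s\ge3$. The signal is carried by a fourth cumulant that the Gaussian approximation discards, and it loses only a factor $d$ per layer. For even or odd activations with $s\ge2$ the exponent is $2K-1$, and for generic activations with $s\ge3$ it is $2K-1-2/s$. In both cases recovery holds from random initialization with probability $1-o(1)$, and the exponent is sharp for this algorithm in the small-step regime. For $s=1$ we retain the exponent $K-1$ and lower the population error floor from $d^{-1/2}$ to $\tO(d^{-1})$.
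\end{abstract}

\tableofcontents

\section{Introduction}

For a single Gaussian neuron, the cost of feature learning by online SGD is governed by the information exponent $s$, the index of the first nonzero Hermite coefficient of the link. About $d^{\max(1,s-1)}$ samples are needed \cite{BGJ}. A basic question about hierarchical learning is how this cost compounds when such neurons are stacked.

The MSIM of Oymak and Soltanolkotabi \cite{OS} is a natural place to ask it. Its input is a Gaussian tensor of order $K$, and each layer contracts one mode against a planted filter $\theta_r\in\R^d$ and applies an activation $\phi$. Bruna \cite{B} studied simultaneous training of all layers by online SGD on the correlation objective. The main result there gives recovery from $\tO(d^{K-1})$ samples, starting in a basin of constant probability. It assumes $s=1$, and larger exponents are posed as an open direction.

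At first sight the outlook is poor. If the preactivations are replaced by Gaussians, each layer raises the teacher--student correlation to the power $s$. The objective then vanishes to order $s+\dots+s^K$ in the overlaps $m_r=\langle w_r,\theta_r\rangle$, where $w_r$ are the student filters. The non-Gaussian corrections are much larger than this signal.

In this work we show that these corrections are themselves informative. Take $K=2$ and $\phi(x)=(x^2-1)/\sqrt2$. A direct computation gives
\begin{equation}\label{eq:example}
\E[f_\theta f_w]=m_2^2m_1^4+(4m_1^2+2m_1^4)\sum_{\alpha=1}^d\theta_2(\alpha)^2w_2(\alpha)^2 .
\end{equation}
The first term is the Gaussian approximation, of size $d^{-3}$ at initialization. The second has size $d^{-2}$ and needs no alignment in the upper layer: its sum is close to $1/d$ for independent filters. An untrained layer thus transmits correlations between \emph{squared} features at the price of a factor $1/d$. We prove that this persists at any depth, and that it starts a cascade in which the first layer moves and the others catch up with it.

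\paragraph{Related Works.}
The closest works are \cite{B} and its companion \cite{DB}, which treats the squared loss for $K=2$ and $s=1$. The latter explains why its Gaussian comparison fails for $s>1$. It also reports simulations with the activation of \eqref{eq:example} in which SGD makes little progress well past $d^2$ samples. For our algorithm the threshold in that example is $d^3$. The tensor estimators of \cite{OS,B} use fewer samples than SGD at large depth, but their guarantees also require $s=1$. We know of no earlier recovery guarantee for the MSIM with $K\ge2$, delocalized filters and $s>1$. Other hierarchical targets are learned by layerwise training in \cite{DPZK,RDKL}, and sequential learning in shallow networks is studied in \cite{ABM}.

Several of our tools are borrowed. The decomposition of SGD into drift, martingale and retraction terms comes from \cite{BGJ}. The Gaussian proxy, and the idea of propagating mixed moments of the filters along training, come from \cite{B}. Layer-to-layer cumulant recursions are standard for finite-width random networks; see \cite{NO,Wu}. Lowering the information exponent by transforming the labels appears in \cite{MM,CM,DPLB}. We use this only at the output, so the inner activations keep exponent $s$. Zero-sum unit filters are known as centered weight normalization \cite{Huang}.

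\paragraph{Notation.}
The depth $K\ge2$ and $\phi$ are fixed, and $d$ is large. Put $h=d^{-1/2}$ and $L=\log d$. Constants $c,C>0$ depend only on $\phi,K$. We write
\begin{itemize}[nosep]
\item $x\lesssim y$ or $x=\tO(y)$ if $|x|\le L^Cy$;
\item $x\ll y$ or $x=o_*(y)$ if $|x|\le d^{-c}y$;
\item $x\asymp y$ if $cy\le x\le Cy$.
\end{itemize}
Logarithmic exponents in a conclusion may depend on those in the hypotheses, but never on the constant $A$ of Theorem~\ref{thm:main}. Throughout, $G\sim N(0,1)$.

\section{Setup and Main Results}

\subsection{The Model and the Algorithm}

Let $X\in(\R^d)^{\otimes K}$ have iid standard Gaussian entries. For filters $v=(v_1,\dots,v_K)$ set
\[
Z^{(0)}=X,\qquad
Z^{(r)}_{i_{r+1},\dots,i_K}=\phi\Big(\sum_{\alpha=1}^d v_r(\alpha)Z^{(r-1)}_{\alpha,i_{r+1},\dots,i_K}\Big),\qquad f_v(X)=Z^{(K)} .
\]
Labels are $y=f_\theta(X)$, with $\theta_1,\dots,\theta_K$ independent and uniform on the unit sphere. Define
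\[
s=\min\{k\ge1:\E\phi^{(k)}(G)\ne0\},\quad
\lambda=\frac{(\E\phi^{(s)}(G))^2}{s!},\quad
\gamma=\tfrac12\E(\phi^2)'(G),\quad
\tau=\tfrac12\E(\phi^2)''(G).
\]
Here $\tau$ is the slope at $v=1$ of the variance map $v\mapsto\E\phi(\sqrt vG)^2$.

\begin{assumption}[Activation]\label{ass}
The function $\phi$ is smooth, each of its derivatives has polynomial growth, $\E\phi(G)=0$ and $\E\phi(G)^2=1$. One of the following cases holds; the last column defines the exponent $\zeta$.
\begin{center}\upshape
\begin{tabular}{llll}
\toprule
Case & Information exponent & Condition & $\zeta$\\
\midrule
I & $s=1$ & none & $K-1$\\
II & $s=2$ & $\gamma\tau\ne0$ & $\lfloor 3K/2\rfloor$\\
III & $s\ge3$ & $\gamma\tau\ne0$ & $2K-1-2/s$\\
IV & $s\ge2$ & $\phi$ even or odd, $\tau\ne0$ & $2K-1$\\
\bottomrule
\end{tabular}
\end{center}
\end{assumption}

For $s\ge2$, the normalized Hermite polynomial $H_s$ has $\tau=s$ and falls in case IV. The mixture $(H_s+H_{s+1})/\sqrt2$ falls in case II or III.

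Let $\psi(y)=y$ if $s\le2$, and $\psi(y)=y^2$ if $s\ge3$. Our objective is the centered correlation
\[
\cL(w)=\Cov\big(\psi(f_\theta(X)),\psi(f_w(X))\big).
\]
The student filters are initialized independently and uniformly on $\mathbb S=\{w:\|w\|_2=1,\ \langle w,\mathbf 1\rangle=0\}$, whose tangent projection is $\Pi_w=I-ww^\top-\mathbf 1\mathbf 1^\top/d$. Each step takes a fresh sample $(X,y)$ and the label $y'$ of a second fresh sample, and updates all layers at once:
\begin{equation}\label{eq:sgd}
\widehat F_r=(\psi(y)-\psi(y'))\,\Pi_{w_r}\nabla_{w_r}\psi(f_w(X)),\qquad
w_r\leftarrow\frac{w_r+\eta\widehat F_r}{\|w_r+\eta\widehat F_r\|_2}.
\end{equation}
The conditional mean of $\widehat F_r$ is $F_r=\Pi_{w_r}\nabla_{w_r}\cL$. Let $m_r(n)$ be the overlap after $n$ steps.

\subsection{Main Results}

\begin{theorem}[SGD recovery at every information exponent]\label{thm:main}
Under Assumption~\ref{ass} there are constants $A>C>0$ with the following property. Put $T=d^{(\zeta-1)/2}$, and let
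\begin{equation}\label{eq:step}
d\le N\le d^{2K},\qquad \eta^2dN\le L^{-A}.
\end{equation}
In cases I and II, condition on the event that $m_r(0)>0$ for all $r$, which has probability $2^{-K}$. Then, with probability $1-o(1)$ over the teacher, the initialization and the samples:
\begin{enumerate}[label=(\roman*)]
\item \emph{Recovery.} If $\eta N\ge L^AT$, then
\[
\min_r|m_r(N)|\ge1-L^C(d^{-1}+\eta d)=1-o(1).
\]
The overlaps are positive in cases I--III. In case IV the objective is invariant under their signs.
\item \emph{Sharpness.} In cases I, III and IV, if $N\le d^\zeta$, then $\max_{n\le N}\max_r|m_r(n)|=o(1)$.
\end{enumerate}
\end{theorem}

Part (i) applies to $N=\lceil L^{3A}d^\zeta\rceil$ and $\eta=(L^AdN)^{-1/2}$. So $\tO(d^\zeta)$ samples suffice, and $\zeta\le2K-1$ in all cases. When $\zeta\ge3$ the final error is $\tO(1/d)$.

For $s=1$ the exponent is that of \cite{B}, with extra logarithmic factors. In exchange, $\phi$ need not be Lipschitz, only the initial signs are conditioned on, and the error term $d^{-1/2}$ becomes $\tO(d^{-1})$. Condition \eqref{eq:step} is, up to logarithms, the step-size regime of the single-neuron lower bounds in \cite{BGJ}.

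\begin{remark}[On centering]
The algorithm of \cite{B} centers neither labels nor filters. For odd $\phi$ with $s=1$, our proof applies to that algorithm too. Indeed, all features and their derivatives in the filters are then odd in $X$. Their means vanish, which is all that centering is used for.

For other $\phi$, the raw correlation contains the extra term $\E f_\theta\,\E f_w$, which does not vanish with the overlaps. A formal first-order calculation puts its gradient at $d^{-3/2}$, above the signal $d^{-(K-1)/2}$ when $K\ge5$. We did not find this term in the gradient comparison of \cite{B}, and we remove it by centering the labels. Centering the filters keeps small feature means from being amplified by later layers. No result of \cite{B} is used below.
\end{remark}

\paragraph{Roadmap.}
Section~\ref{sec:structure} reduces $\cL$ to a fixed polynomial in the mixed moments of the filters, and estimates that polynomial with small \emph{relative} error. Section~\ref{sec:sgd} follows SGD through the cascade until all overlaps reach $d^{-\epsilon}$, up to logarithms, for a small $\epsilon$. From there the Gaussian approximation is accurate and gives strong recovery.

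\section{Cumulant Structure of the Objective}\label{sec:structure}

Let $\iota$ be the information exponent of $\psi\circ\phi$. It is $1$ in cases I and III, and $2$ in cases II and IV. Set
\[
D_r=1+s+\dots+s^{r-1},\qquad \epsilon=1/(20D_K).
\]
With $g_r=\sqrt d\,\theta_r$ and $z_r=\sqrt d\,w_r$, define the mixed moments
\[
u_r^{pq}=\frac1d\sum_\alpha g_r(\alpha)^pz_r(\alpha)^q,\qquad
S_r^{pq}=\sum_\alpha\theta_r(\alpha)^pw_r(\alpha)^q=h^{p+q-2}u_r^{pq}.
\]
Thus $u_r^{11}=m_r$, $u_r^{20}=u_r^{02}=1$ and $u_r^{01}=0$. An index $(p,q)$ is \emph{even} if both entries are even.

For any fixed $P'$, the initialization satisfies, with probability $1-o(1)$,
\begin{equation}\label{eq:init}
\|g_r\|_\infty,\|z_r\|_\infty\le L,\qquad |m_r|\ge h/L,\qquad
|u_r^{pq}-\E G^p\,\E G^q|\le Lh\quad(p+q\le P').
\end{equation}
This follows from the Gaussian representation of uniform vectors and the central limit theorem. We work on this event. In particular $|S_r^{10}|\le L$.

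\subsection{A Finite Cumulant Recursion}

The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Moments]\label{lem:mom}
Suppose $\|v_r\|_2\le2$ and $|\langle v_r,\mathbf 1\rangle|\le L$ for all $r$. Then every fixed moment of every feature of $f_v$ is $\tO(1)$. The same holds for their first and second derivatives in the filters, along unit directions orthogonal to $\mathbf 1$.
\end{lemma}

\begin{lemma}[Cumulant expansion]\label{lem:exp}
Fix $M$, and let $P$ be large enough in terms of $M$ and $\epsilon$. Let $(Y,\tilde Y)=\sum_\alpha(\theta(\alpha)U_\alpha,w(\alpha)V_\alpha)$, where $\|\theta\|_\infty,\|w\|_\infty\lesssim h$ and the pairs $(U_\alpha,V_\alpha)$ are iid with all moments $\tO(1)$. Let $(G,\tilde G)$ be a standard Gaussian pair with correlation $\varrho\in[-1,1]$. Let $c^{pq}$ be the $(p,q)$ cumulant of $(Y,\tilde Y)$ minus that of $(G,\tilde G)$, and suppose $c^{pq}\lesssim d^{-\epsilon}$ for $p+q\le2$. Then, for every fixed smooth $\Phi$ with derivatives of polynomial growth,
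\[
\E\Phi(Y,\tilde Y)=\sum_{n=0}^P\frac{\E\mathcal D^n\Phi(G,\tilde G)}{n!}+O(d^{-M}),\qquad
\mathcal D=\sum_{1\le p+q\le P}\frac{c^{pq}}{p!\,q!}\partial_1^p\partial_2^q .
\]
\end{lemma}

Take $M=6K+1$, a corresponding $P\ge 2M/\epsilon$, and $P'=P/\epsilon$. Until Section~\ref{sec:macro} we use $\varrho=0$. Regard $\E[e^{\mathcal D}(\phi^i\otimes\phi^j)(G,\tilde G)]$ as formal power series in $c=(c^{pq})$. Convert these formal moments into cumulants and discard monomials with more than $P$ factors. This gives polynomials $\cK^{ij}(c)$ that do not depend on $d$. Define $\cK^\psi$ in the same way from the covariance of the two copies of $\psi\circ\phi$.

Cumulants add over independent subtrees. We therefore start from $k_0^{pq}=\mathbb 1\{p+q=2\}$ and set
\begin{equation}\label{eq:rec}
c_r^{pq}=S_r^{pq}k_{r-1}^{pq}-\mathbb 1\{(p,q)=(2,0)\text{ or }(0,2)\},\qquad
k_r^{ij}=\cK^{ij}(c_r),\qquad Q=\cK^\psi(c_K),
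\end{equation}
for indices of total degree at most $P$. We view $Q$ as a polynomial in the $u_r^{pq}$ and write
\[
a_r=c_r^{11},\qquad b_r=c_r^{22},\qquad \Gamma_r^{pq}=\partial Q/\partial u_r^{pq}.
\]
The $\Gamma_r^{pq}$ are indexed by the moments that can move: $q\ge1$ and $(p,q)\ne(0,1),(0,2)$. In layer $1$, $a_1=m_1$ and all other $c_1^{pq}$ vanish.

Call $(p,q)$ \emph{mixed} if $p,q\ge1$, and \emph{marginal} otherwise. Among mixed indices, $(1,q)$ and $(q,1)$ with $q\ge2$ are \emph{edge} indices. Those with $p,q\ge2$ and $p+q\ge5$ are \emph{bulk} indices. The \emph{bidegree} of a monomial in $c$ is the sum of the indices of its factors; its two entries are the teacher and student degrees.

In the formal moment of $\phi^i\otimes\phi^j$, a monomial of bidegree $(p,q)$ has coefficient proportional to $\E(\phi^i)^{(p)}(G)\,\E(\phi^j)^{(q)}(G)$. Also, the formal moments factorize when the mixed variables vanish. This gives four rules.
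\begin{enumerate}[label=(F\arabic*)]
\item Every monomial of a mixed $\cK^{ij}$, or of $\cK^\psi$, contains a mixed variable. A marginal $\cK^{ij}$ involves only the marginal variables of its own side. The constant terms of the means and variances are $0$ and $1$.
\item Monomials of $\cK^{1j}$ have teacher degree at least $s$. Monomials of $\cK^{i1}$ have student degree at least $s$.
\item If $\phi$ is even, all bidegrees are even. If $\phi$ is odd, the bidegrees in $\cK^{ij}$ equal $(i,j)$ modulo $2$. In case IV, the bidegrees in $\cK^\psi$ are even.
\item In $\cK^{11}$ the coefficient of $a^s$ is $\lambda$, and for $s=2$ that of $b$ is $\lambda/2$. For $s\ge2$, the coefficients of $a,a^2,b$ in $\cK^{22}$ are $4\gamma^2,2\tau^2,\tau^2$. If $\psi(y)=y^2$, then $\cK^\psi$ has these same three coefficients; otherwise $\cK^\psi=\cK^{11}$.
\end{enumerate}

\begin{lemma}[Reduction to $Q$]\label{lem:red}
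If $\|w_r\|_\infty\lesssim h$ and $m_r\lesssim d^{-\epsilon}$ for all $r$, then $\|F_r-\Pi_{w_r}\nabla_{w_r}Q\|_2\lesssim d^{-3K}$.
\end{lemma}

\begin{proof}
By (F1) and induction, all $k_r^{pq}$ are bounded, $a_r\lesssim d^{-\epsilon}$, and every other $c_r^{pq}$ is $\tO(h)$. Lemma~\ref{lem:exp} thus applies in each layer. It shows that $k_r^{pq}$ is the true joint cumulant of a teacher feature and the matching student feature, up to $\tO(d^{-M})$. Hence $\cL-Q\lesssim d^{-M}$.

Along a great circle of $\mathbb S$ both functions have second derivative $\tO(1)$; for $\cL$ this is Lemma~\ref{lem:mom}. A difference quotient with step $\delta=d^{-3K}$ bounds the derivative of $\cL-Q$ by $\tO(d^{-M}/\delta+\delta)$.
\end{proof}

\subsection{A Structure Theorem for Small Overlaps}

Let $\bar a_1=m_1$ and $\bar a_r=\lambda m_r\bar a_{r-1}^{\,s}$. This monomial of degree $D_r$ is the leading Gaussian prediction for $a_r$. In cases III and IV define, for a scale $\mu>0$,
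\[
W_j=\chi\,\bar a_j^{\,\iota}\prod_{r>j}\tau^2S_r^{22},\qquad
\sW_j=d^{-(K-j)}\mu^{\iota D_j},\qquad \sW=\sum_{j=1}^K\sW_j .
\]
Here $\chi=4\gamma^2$ in case III. In case IV, $\chi=2\tau^2$ if $s\ge3$ and $\chi=\lambda$ if $s=2$.

\begin{theorem}[One term per layer]\label{thm:struct}
Let $h\lesssim\mu\le d^{-\epsilon}$. Consider any real numbers $u_r^{pq}$ such that
\begin{equation}\label{eq:box}
u_r^{20}=u_r^{02}=1,\quad u_r^{01}=0,\quad u_r^{10}\lesssim h,\quad
u_r^{pq}\lesssim\begin{cases}1&(p,q)\text{ even},\\ \mu&\text{otherwise.}\end{cases}
\end{equation}
In case I, $Q=\lambda\bar a_K+\tO(\mu^{K+1})$. In cases III and IV,
\[
Q=W_1+\dots+W_K+\tO(\mu\sW).
\]
\end{theorem}

The Gaussian approximation sees only $W_K$. The term $W_j$ acts as an auxiliary objective on the first $j$ layers, with weight about $(\tau^2/d)^{K-j}$.

\begin{proof}
As before, $a_r\lesssim\mu$, and every other $c_r^{pq}$ is $\tO(h)$, hence $\tO(\mu)$. Each case is an induction on $r$, and we drop the index of the current layer. In each induction, the bounds derived for the variables $c^{pq}$ are trivially true at $r=1$, which gives the base case.

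\emph{Case I.} We claim that all mixed $k_r^{pq}$ are $\tO(\mu^r)$ and that $k_r^{11}=\lambda\bar a_r+\tO(\mu^{r+1})$. The claim at $r-1$ gives $a=\bar a+\tO(\mu^{r+1})$. Since $S^{pq}\lesssim h\mu$ for $p+q\ge3$, all other mixed variables are $\tO(\mu^{r+1})$. Rules (F1) and (F4) give the claim at $r$.

For the remaining cases put
\[
\sa_r=\mu^{D_r},\qquad \sbb_r=h^2\se_{r-1},\qquad \se_r=\sa_r^\iota+\sbb_r,\qquad
\bar e_r=\chi'\bar a_r^{\,\iota}+\tau^2S_r^{22}\bar e_{r-1},
\]
with $\se_0=\bar e_0=0$, $\chi'=4\gamma^2$ in case III, and $\chi'=2\tau^2$ in case IV. Then $\se_K=\sW$ and $(\chi/\chi')\bar e_K=\sum_jW_j$. We will prove
\begin{equation}\label{eq:e}
k_r^{22}=\bar e_r+\tO(\mu\se_r).
\end{equation}
The same computation with $\cK^\psi$ in the last layer proves the theorem, since by (F4) its two relevant coefficients are $\chi/\chi'$ times those of $\cK^{22}$.

\emph{Case III.} Along with \eqref{eq:e} we prove
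\[
k_r^{pq}\lesssim\se_r\ \text{(mixed)},\qquad
k_r^{pq}\lesssim\sa_r^s+h\se_r\ \text{(edge)},\qquad
k_r^{11}-\lambda\bar a_r^{\,s}\lesssim\mu\sa_r^s+h^2\se_r .
\]
The bounds at $r-1$ give $a=\bar a+\tO(\mu\se)$ and $b=S^{22}\bar e_{r-1}+\tO(\mu\sbb)$. They also give $c^{1q},c^{q1}\lesssim h^{q-1}\sa+h^{q-2}\mu\sbb$ for $q\ge2$, and $c^{pq}\lesssim h^{p+q-4}\sbb$ for $p,q\ge2$. So the mixed variables other than $a,b$ are $\tO(\mu\se)$. This proves \eqref{eq:e} and the first bound. Moreover, every mixed variable obeys
\[
c^{pq}\lesssim h^{p-1}h^{q-1}\sa+h^{(p-2)_+}h^{(q-2)_+}\sbb .
\]
By (F2), a monomial has degree at least $s\ge3$ on $\ell=1$ side for an edge cumulant, and on $\ell=2$ sides for $k^{11}$. Insert the last display for its mixed factors and $h$ for its marginal factors, and expand. There are three kinds of products.
\begin{itemize}[nosep]
\item A product containing $\sbb$ and a second mixed factor is $\tO(\sbb\se)=\tO(h^2\se)$.
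\item If the only mixed factor is of type $\sbb$, each of the $\ell$ sides contributes a factor $h$, through an index at least $3$ or through a marginal variable. The product is $\tO(h^\ell\sbb)$.
\item Suppose all $n$ mixed factors are of type $\sa$. Each side of degree greater than $n$ contributes a factor $h$. For $n<s$ the product is therefore $\tO(h^\ell\sa)$. For $n\ge s$ it is $\tO(\mu\sa^s)$, unless the monomial is $a^s$.
\end{itemize}
Finally, $a^s-\bar a^s\lesssim\mu\se^s\lesssim\mu\sa^s+h^2\se$. This closes the induction.

\emph{Case IV.} If $\phi$ is odd, (F3) shows inductively that all $c_r^{pq}$ and $k_r^{pq}$ with $p+q$ odd vanish. Along with \eqref{eq:e} we prove that mixed $k_r^{pq}$ are $\tO(\se_r)$, except when $\phi,p,q$ are all odd, in which case they are $\tO(\sqrt{\se_r})$. We also prove
\begin{equation}\label{eq:q4}
k_r^{11}-\lambda\bar a_r^{\,s}\lesssim\mu\sa_r^s+h\sqrt{\se_r}.
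\end{equation}
The bounds at $r-1$ give $a=\bar a+\tO(\mu\sqrt\se)$ and $b=S^{22}\bar e_{r-1}+\tO(\mu\sbb)$. Other even mixed variables are $\tO(h^2\sbb)$. Other non-even mixed variables are $\tO(h\mu\sqrt{\se_{r-1}})=\tO(\mu\sqrt\sbb)$. In particular, all mixed variables, and hence all mixed cumulants, are $\tO(\sqrt\se)$.

Consider a monomial of even bidegree that contains a mixed variable and is neither $a^2$ nor $b$. If it has an even mixed factor, or two non-even mixed factors, it is $\tO(\mu\se)$. Otherwise it has a single mixed factor $c^{pq}$, which is non-even, and a marginal factor of odd order on each side where $(p,q)$ is odd. For odd $\phi$ it then vanishes. For even $\phi$ it is $\tO(\mu\se_{r-1}\cdot h^2)$ if $(p,q)=(1,1)$, and $\tO(h\mu\se_{r-1}\cdot h)$ if not. Both are $\tO(\mu\sbb)$. With (F3) and (F4), this proves \eqref{eq:e} and the $\tO(\se)$ bounds.

For \eqref{eq:q4}, consider a monomial of $\cK^{11}$ that is not a power of $a$. If it has at least two factors, it is $\tO(h\sqrt\se)$. If it is a single variable, then $p,q\ge2$ by (F2), so it is $\tO(h^2\sqrt{\se_{r-1}})=\tO(h\sqrt\sbb)$. The powers of $a$ contribute $\lambda\bar a^s+\tO(\mu\se^{s/2})$, and $\se^{s/2}\lesssim\sa^s+h\sqrt\se$.
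\end{proof}

\subsection{Information Exponent Two without Symmetry}

In case II the variable $b$ feeds back into $k^{11}$ at leading order, so the signal can alternate between the second and fourth cumulants. We estimate the derivatives of $Q$ directly, by a backward pass through \eqref{eq:rec}.

\begin{proposition}[Gradient in case II]\label{prop:two}
In case II, let $h\lesssim\mu\le d^{-\epsilon}$ and assume \eqref{eq:box}. Assume also that $h\lesssim m_r$, that $u_r^{22}\in[\frac12,2]$, and that $u_r^{pq}\lesssim h$ for $p+q$ odd. Then $a_r>0$, $b_r\ge0$, and
\begin{equation}\label{eq:fwd}
k_r^{11}\asymp a_r^2+b_r,\qquad k_r^{22}\asymp a_r+b_r .
\end{equation}
There are $\Theta_r>0$ with $cQ\min(1,a_r^2/b_r)\le m_r\Theta_r\le CQ$, the minimum being $1$ for $r=1$, such that
\[
\Gamma_r^{11}=\Theta_r+o_*(\Theta_r)+\tO(hQ),\qquad \Gamma_r^{22}\lesssim Q,\qquad
\Gamma_r^{pq}\lesssim h(\Theta_r+Q)\ \text{ for all other }(p,q).
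\]
\end{proposition}

\begin{proof}
Now $S^{pq}\lesssim h^2$ for $p+q\ge3$, and $S^{pq}\lesssim h^4$ for $p+q\ge5$. By (F1), marginal variables are $\tO(h^2)$.

\emph{Forward pass.} We prove \eqref{eq:fwd}, together with $k_r^{pq}\lesssim k_r^{11}$ at edge indices and $k_r^{pq}\lesssim k_r^{22}$ at all mixed ones. For $r=1$ this follows from (F2) and (F4). For $r\ge2$, the induction hypothesis gives $a=m_rk_{r-1}^{11}>0$, $b\asymp h^2k_{r-1}^{22}$ and $h^2a\ll b$. Edge variables are $\tO(\min(b,ha))$, and bulk variables are $\tO(h^2b)$. Hence mixed cumulants are $\tO(a+b)$, and $k^{22}=4\gamma^2a+\tau^2b+o_*(a+b)$.

Every monomial with a mixed factor, except $a$ itself, is $\tO(a^2+b)$. Such a monomial is $o_*(a^2+b)$ unless it is $a^2$, $b$ or a single edge variable. Rule (F2) excludes the monomial $a$ from $\cK^{11}$ and from the edge cumulants, and excludes single edge variables from $\cK^{11}$. The claims follow.

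\emph{Backward pass.} View $Q$ as a function of $k_r$, with the later $S^{pq}$ fixed. Put
\[
\pi_r=\frac{\partial Q}{\partial k_r^{11}},\quad \omega_r=\frac{\partial Q}{\partial k_r^{22}},\quad
\Sigma_r=\pi_r^++\omega_r,\quad \Lambda_r=4\gamma^2\omega_r+2\lambda a_r\pi_r^+ ,
\]
where $\pi^\pm$ are the positive and negative parts. We prove by downward induction that $\omega_r\ge0$ and $\pi_r^-\ll\omega_r$, and that $\partial Q/\partial k_r^{pq}$ is
\begin{itemize}[nosep]
\item $o_*(\omega_r)$ at bulk indices;
\item both $\tO(\omega_r)$ and $o_*(\Sigma_r)$ at edge indices.
\end{itemize}
This holds at $r=K$, where $Q=k_K^{11}$. Assume it at $r$. By (F2),
\[
\partial_a\cK^{11}=2\lambda a+o_*(a)+\tO(b+h^4),
\]
because a monomial whose only mixed factor is $a$ needs a marginal factor on each side. Also by (F2), the $a$-derivative of an edge cumulant is $o_*(1)$, and the derivative of $\cK^{11}$ in an edge variable is $\tO(a+h^2)$. The chain rule gives
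\begin{equation}\label{eq:bwd}
\begin{gathered}
\partial_aQ=\Lambda+o_*(\Lambda)+\tO\big(\pi^+(b+h^4)\big),\qquad \partial_bQ\asymp\Sigma,\\
\partial Q/\partial c^{pq}\lesssim\Lambda+h^2\Sigma\ \text{ (edge)},\qquad
\partial Q/\partial c^{pq}\lesssim\Sigma\ \text{ (bulk)}.
\end{gathered}
\end{equation}
For $r=1$ the last error term in $\partial_aQ$ is absent, since only $a_1$ is nonzero.

For $r\ge2$, multiply \eqref{eq:bwd} by the corresponding $S_r^{pq}$. We obtain $\omega_{r-1}\asymp h^2\Sigma$ and $\pi_{r-1}=(1+o_*(1))m_r\Lambda+o_*(\omega_{r-1})$, so $\Sigma_{r-1}\asymp m_r\Lambda+h^2\Sigma$. The edge and bulk derivatives at $r-1$ are $\tO(h^2\Lambda+h^4\Sigma)$ and $\tO(h^4\Sigma)$. Since $\Lambda\le C\Sigma$ and $h^2\ll m_r$, the induction closes.

\emph{A quantity conserved up to constants.} Let $J_r=\pi_r^+k_r^{11}+\omega_rk_r^{22}$. By \eqref{eq:fwd}, $J_r\asymp a_r\Lambda_r+b_r\Sigma_r$. The formulas for $\pi_{r-1}$ and $\omega_{r-1}$ give the same estimate for $J_{r-1}$. As $J_K=Q$,
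\begin{equation}\label{eq:cons}
J_r\asymp a_r\Lambda_r+b_r\Sigma_r\asymp Q\qquad\text{for all }r.
\end{equation}
Set $\Theta_r=k_{r-1}^{11}\Lambda_r$, so that $m_r\Theta_r=a_r\Lambda_r$. The bounds on $m_r\Theta_r$ follow from \eqref{eq:cons} and $\Lambda_r\ge ca_r\Sigma_r$.

At mixed indices, $\Gamma_r^{pq}=h^{p+q-2}k_{r-1}^{pq}\,\partial Q/\partial c_r^{pq}$. The claims for edge indices, bulk indices and $(2,2)$ follow from the forward bounds, \eqref{eq:bwd} and \eqref{eq:cons}. For $(1,1)$ and $r\ge2$, write $k=k_{r-1}^{11}$. Then $\pi^+kh^4\lesssim h^2b\Sigma\lesssim h^2Q$, and
\[
\pi^+kb\le\sqrt b\,\pi^+(k^2+b)\le C\sqrt b\,(\Theta_r/m_r+Q).
\]
This is of the claimed size because $\sqrt b\ll h\lesssim m_r$.

Finally, differentiate in a student marginal variable $c_r^{0q}$, with $r\ge2$. The resulting monomials still contain a mixed factor, and those from $\cK^{11}$ still have teacher degree at least $2$. So the effect on $Q$ through the mixed cumulants of layer $r$ is $\tO(J_r)$. The marginal cumulants only feed the student marginal variables of the next layer, with bounded factors. Downward induction gives $\partial Q/\partial c_r^{0q}\lesssim Q$. Hence $\Gamma_r^{0q}\lesssim hQ$ for $q\ge3$.
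\end{proof}

\subsection{Macroscopic Overlaps}\label{sec:macro}

For a standard Gaussian pair with correlation $\varrho$, let $\Psi(\varrho)$ be the covariance of the two values of $\phi$, and $\Psi_\psi(\varrho)$ that of the two values of $\psi\circ\phi$. Put $\varrho_1=m_1$, $\varrho_r=m_r\Psi(\varrho_{r-1})$ and $\cL_G(m)=\Psi_\psi(\varrho_K)$. This is a power series with nonnegative coefficients, and it contains a positive multiple of $\bar a_K^{\,\iota}$. With $D=\iota D_K$, it follows that
\begin{equation}\label{eq:proxy}
\partial_r\cL_G(m)\ge c\,(\min_jm_j)^{D-1}\qquad\text{on }[0,1]^K .
\end{equation}

\begin{lemma}[Gaussian proxy]\label{lem:macro}
If $\|w_r\|_\infty\lesssim h$ for all $r$, then $F_r=\partial_r\cL_G(m)(\theta_r-m_rw_r)+E_r$, where $E_r\perp w_r$ and $\|E_r\|_\infty\lesssim h^2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:exp} in layer $r$ with $\varrho=\varrho_r$. Gaussian expectations are smooth in $\varrho\in[-1,1]$, since $\partial_\varrho\E\Phi=\E\partial_1\partial_2\Phi$. By induction, each cumulant of the features is, up to $\tO(d^{-M})$, a polynomial in the $S_j^{10}$ and the $S_j^{pq}$ with $p+q\ge3$, whose coefficients are smooth in $m$. This polynomial takes the Gaussian value when the latter variables vanish. They are $\tO(h)$, so the lemma applies again in the next layer.

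Thus $\cL-\cL_G$ is approximated by such a polynomial, in which every term contains some $S_j^{pq}$ with $p+q\ge3$. As in Lemma~\ref{lem:red}, the approximation can be differentiated along $\mathbb S$. The gradient of such an $S_r^{pq}$ has entries $\tO(h^2)$. Differentiating a coefficient gives $\tO(h)\theta_r$. Finally, $\Pi_{w_r}$ has $\ell_\infty$ operator norm $\tO(1)$, and $\Pi_{w_r}\theta_r=\theta_r-m_rw_r-h^2S_r^{10}\mathbf 1$.
\end{proof}

\section{SGD over the Centered Correlation}\label{sec:sgd}

We assume \eqref{eq:step} from now on. Note that it implies $\eta\le1/d$. One step lasts \emph{time} $\eta$, and for an interval of steps $I=[n',n)$ we write $\int_If=\eta\sum_{t\in I}f(w(t))$. The \emph{drift} of a function $\varphi(w_r)$ is $\langle\nabla\varphi,F_r\rangle$. Its \emph{error} on $I$ is its increment from $n'$ to $n$ minus the integral of its drift.

\subsection{Stochastic Estimates}

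\begin{lemma}[Martingale and retraction errors]\label{lem:noise}
For $A$ large, the following holds with probability $1-o(1)$. Let $I=[n',n)$ with $n\le N$, and suppose $\max_r\|z_r\|_\infty\le6L$ at all steps before $n$. Then the error on $I$ is at most
\begin{enumerate}[label=(\alph*),nosep]
\item $L^{-10}$, for each coordinate of $z_r$;
\item $L^{-10}\big(h+\max_I(|u_r^{ij}|+|u_r^{i,j-2}|)\big)$, for $u_r^{ij}$ with $j\ge1$ and $i+j\le P'$, where $u^{i,-1}=0$;
\item $\tO(\sqrt\eta+\eta d)$, for $m_r$, if $\eta|I|\le1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. We work on this event, so the rest of the argument is deterministic. By (b), a single step changes $m_r$ by at most $2L^{-10}(h+|m_r|)$.

While Lemma~\ref{lem:red} applies, we may compute drifts from $Q$. The accumulated difference is $\tO(d^{-K})$, which we absorb into the errors. With entrywise powers and the layer index omitted, the drifts are
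\begin{align}
z:&\quad\sum_{p,q}q\,\Gamma^{pq}\big(g^pz^{q-1}-u^{p,q-1}\mathbf 1-u^{pq}z\big),\label{eq:dz}\\
u^{ij}:&\quad j\sum_{p,q}q\,\Gamma^{pq}\big(u^{i+p,j+q-2}-u^{p,q-1}u^{i,j-1}-u^{pq}u^{ij}\big).\label{eq:du}
\end{align}

\subsection{Propagation of Mixed Incoherence}

An upper layer may wait at overlap $h$ while its filter moves by much more than $h$. We must show that this motion does not spoil its small moments. The reason is that \eqref{eq:du} respects parity.

\begin{lemma}[Propagation by parity class]\label{lem:parity}
Fix a layer, and let $\cC$ be one of the index classes $\{p\text{ odd}\}$, $\{q\text{ odd}\}$, $\{p+q\text{ odd}\}$. Suppose that Lemmas~\ref{lem:red} and~\ref{lem:noise} apply before step $n$, and that $\int_{[0,n)}\sum_{p,q}|\Gamma^{pq}|\le d^{-\epsilon/2}$. Then, for $(i,j)\in\cC$ with $i+j\le P$,
\[
|u^{ij}(n)|\le L^{C_0}\Big(h+\int_{[0,n)}\sum_{(p,q)\in\cC}|\Gamma^{pq}|\Big),
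\]
where $C_0$ depends only on $P$ and $\epsilon$. Moreover, $\|z(n)\|_\infty\le2L$ and $u^{22}(n)\in[\frac12,2]$.
\end{lemma}

\begin{proof}
The last sentence follows from \eqref{eq:dz}, \eqref{eq:du} and Lemma~\ref{lem:noise}, since both integrated drifts are $o_*(1)$.

Let $x$ be the quantity in parentheses. Let $x_k$ be the maximum of $|u^{ij}|$ over the steps up to $n$ and over $(i,j)\in\cC$ with $i+j\le kP$. Fix such an index with $j\ge1$. In \eqref{eq:du}, a term with $(p,q)\in\cC$ is $\tO(|\Gamma^{pq}|)$. If $(p,q)\notin\cC$, each of the three products in the bracket has a factor indexed by $\cC$, so the term is $\tO(|\Gamma^{pq}|x_{k+1})$.

The initial value is at most $Lh$ by \eqref{eq:init}, and moments with $j=0$ do not move. The error is at most $L^{-10}(h+2x_k)$. Therefore $x_k\lesssim x+d^{-\epsilon/2}x_{k+1}$ for $k\le1/\epsilon$. Iterate $1/\epsilon$ times and use the trivial bound $x_{1+1/\epsilon}\lesssim1$.
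\end{proof}

\subsection{Gradient Estimates in the Search Phase}

Put $C_1=C_0+5$ and $B=12D_K+3$. Define thresholds $\mu_1=0$ and, for $r\ge2$,
\[
\mu_r=L^Bd^{-1/(\iota s^{r-1})}\quad\text{(cases I, III, IV)},\qquad \mu_r=L^Bd^{-1/(2D_r)}\quad\text{(case II)}.
\]
All of them are $o_*(d^{-\epsilon})$. In case I they are $o_*(h)$. In the other cases $d^{-1/3}\le\mu_2$ and $\mu_{r-1}\ll\mu_r$. Layer $r$ is \emph{active} if $m_1\ge\mu_r$.

\begin{definition}[Search region]
Write $\mu=m_1$. The region $\cR$ is given by $h/(2L)\le\mu\le d^{-\epsilon}$ and the following conditions, for all layers and all $p+q\le P$.
\begin{enumerate}[label=(R\arabic*),nosep]
\item $\|z_r\|_\infty\le2L$, $u_r^{22}\in[\frac12,2]$, $|m_r|\le L^3\mu$, and $|u_r^{pq}|\le L^{C_1}\mu$ at non-even indices.
\item Active layers satisfy $m_r\ge\mu/L^3$.
\item In case III, $m_r\ge-2Lh-\mu^{3/2}$. In the other cases, $m_r\ge h/(2L)$, and $|u_r^{pq}|\le L^{C_1}m_r$ for odd $q$.
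\item In case II, $|u_r^{pq}|\le L^{C_1}h$ for odd $p+q$.
\end{enumerate}
\end{definition}

\begin{proposition}[Gradient on $\cR$]\label{prop:drift}
At each point of $\cR$ there are $J>0$ and $\Theta_r\ge0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\mu\Theta_1\asymp J$ and $m_r\Theta_r\le CJ$.
\item The quantities $\Gamma_r^{11}-\Theta_r$ and $\Gamma_r^{pq}$, $(p,q)\ne(1,1)$, are $o_*(\Theta_r)+\tO(J)$. Outside case III, those with $q$ odd are $o_*(\Theta_r)+\tO(Jm_r/\mu)$. In case II, those with $p+q$ odd are $\tO(h\Theta_r+hJ)$.
\item Suppose $\mu\ge\mu_r/4$ and $m_r\le\mu/L$. Then $\Theta_r\ge cJ/\mu$ in case III, and $\Theta_r\ge cL^2Jm_r/\mu^2$ otherwise.
\item $J\lesssim\mu$ and $\mu^2/J\lesssim T$. Conversely, $T\lesssim\mu^2/J$ in cases I and IV when $\mu\lesssim h$, and in case III when $\mu\asymp d^{-1/s}$.
\end{enumerate}
\end{proposition}

\begin{proof}
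On the unit cube, the first two derivatives of a polynomial are bounded by a constant times its supremum, the constant depending only on the degree and the number of variables. We apply this after rescaling a box \eqref{eq:box} that contains the current point. The half-widths are $L^C$ for the even moving variables and $L^C\mu$ for the other moving variables.

\emph{Case I.} Take $J=\lambda\bar a_K$ and $\Theta_r=J/m_r$. All layers are active, so $J$ equals $\mu^K$ up to logarithms. By Theorem~\ref{thm:struct}, all first derivatives of $Q-J$ are $\tO(\mu^K)$. This gives (a)--(d).

\emph{Cases III and IV.} Let $j$ be the last active layer, and put $W_{K+1}=\sW_{K+1}=0$. For $2\le l\le K$ we have
\[
\sW_l/\sW_{l-1}=d\mu^{\iota s^{l-1}},
\]
which is at least $L^B/4$ when $\mu\ge\mu_l/4$. For $l\le j$, (R1) and (R2) place $W_l$ within a factor $CL^{6D_K}$ of $\sW_l$. Hence $W_l\ge L^2W_{l-1}$ for $2\le l\le j$. If $j<K$, then $\mu<\mu_{j+1}$, so $\sW_{j+1}\lesssim\sW_j$ and $\sW_l\lesssim h^2\sW_j$ for $l\ge j+2$.

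The term $W_{j+1}$ can be negative only in case III. There (R3) gives $W_{j+1}^-\lesssim(h/\mu+\sqrt\mu)\sW_{j+1}$. This is $o_*(W_j)$ if $\mu\ge d^{-2/5}$. It is also $o_*(W_j)$ if $\mu<d^{-2/5}$, because then $j=1$ and $\sW_2/\sW_1\le d^{-1/5}$. Set
\[
\bar Q=W_1+\dots+W_{j+1},\qquad J=W_j+W_{j+1}^+,\qquad \Theta_r=\partial\bar Q/\partial m_r .
\]
Then $J$ equals $\sW$ up to logarithms. For $r\le j$, $m_r\Theta_r=\sum_{l=r}^{j+1}\iota s^{l-r}W_l\asymp J$. For $r=j+1$, $\Theta_r>0$ and $m_r\Theta_r=\iota W_{j+1}$. For larger $r$, $\Theta_r=0$. This proves (a).

On the box, $Q-\bar Q\lesssim\mu J$ by Theorem~\ref{thm:struct}, with $J$ evaluated at the current point. So its first derivatives are $\tO(J)$. The derivatives of $\bar Q$ in the $u_r^{22}$ are also $\tO(J)$. This is the first part of (b).

In case IV, change the sign of all $u_r^{pq}$ with $q$ odd, in one layer $r$. By (F3), this leaves $k_r$ unchanged if $\phi$ is even. If $\phi$ is odd, it multiplies $k_l^{pq}$ by $(-1)^q$ for all $l\ge r$. Either way $Q$ is unchanged, and so is $\bar Q$. The derivatives of $Q-\bar Q$ in these variables therefore vanish when all of these variables vanish. Their current values are $\tO(m_r)$, and the second derivatives are $\tO(J/\mu)$. This proves the second part of (b).

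In (c) we must have $r\le j+1$. For $r\le j$ the claim follows from $\Theta_r\asymp J/m_r$. For $r=j+1$, the ratio bound gives $W_{j+1}=R\,W_j(m_r/\mu)^\iota$ with $R\ge L^2$. In case III, $\Theta_r=RW_j/\mu\ge J/\mu$. In case IV, $m_r\Theta_r\ge J\min(1,Rm_r^2/\mu^2)\ge JL^2m_r^2/\mu^2$.

For (d), in case IV we have $\mu^2/\sW\le\mu^2/\sW_1=d^{K-1}$. In case III,
\[
\frac{\mu^2}{\sW}\le\frac{\mu^2}{\sW_1+\sW_2}=\frac{d^{K-1}\mu}{1+d\mu^s}\le d^{K-1-1/s}.
\]
At the scales named in (d) the omitted terms of $\sW$ are negligible, and these bounds are tight.

\emph{Case II.} Take $J=Q$ and the $\Theta_r$ of Proposition~\ref{prop:two}, which gives (a) and (b). In (c) all layers below $r$ are active, so \eqref{eq:fwd} yields $k_{r-1}^{11}\ge c(\mu/L^3)^{2D_{r-1}}$. Since $b_r\le h^2$,
\[
a_r^2/b_r\ge c\,d\,(\mu/L^3)^{2D_r}m_r^2/\mu^2\ge L^2m_r^2/\mu^2 ,
\]
which proves (c). For (d), \eqref{eq:fwd} gives $k_1^{11}\asymp\mu^2$, $k_2^{11}\ge ch^2\mu$, and $k_r^{11}\ge ch^2m_{r-1}k_{r-2}^{11}\gtrsim h^3k_{r-2}^{11}$ for $r\ge3$. Thus $Q\gtrsim\mu^2h^{\lfloor3K/2\rfloor-1}=\mu^2/T$.
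\end{proof}

\subsection{Weak Recovery}

In case IV, replacing $\theta_r$ by $-\theta_r$ does not change $\psi(y)$. We may therefore assume in that case too that all initial overlaps are positive.

\begin{proposition}[The cascade]\label{prop:weak}
If $\eta N\ge L^AT$, then within time $\tO(T)$ the iterates satisfy $m_r\ge d^{-\epsilon}/L^3$ and $\|z_r\|_\infty\le2L$ for all $r$. Moreover, Theorem~\ref{thm:main}(ii) holds.
\end{proposition}

\begin{proof}
Suppose first that $m_1(0)>0$. Then $w(0)\in\cR$ by \eqref{eq:init}. Let $n\le N$ be such that all earlier iterates lie in $\cR$, and now write $\mu=m_1(n)$. We show that $w(n)$ satisfies every condition of $\cR$ except possibly $\mu\le d^{-\epsilon}$. Unmarked integrals are over $[0,n)$.

\emph{Step 1: overlaps.} Take $(i,j)=(1,1)$ in \eqref{eq:du}. The bracket is $1-o(1)$ for $(p,q)=(1,1)$. Outside case III it is $\tO(m_r)$ for even $q$, by (R3). By Proposition~\ref{prop:drift}(b), the drift of $m_r$ is therefore
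\[
(1+o(1))\Theta_r+\tO(Jm_r/m_1),
\]
with $\tO(J)$ as the last term in case III. For $r=1$ the last term is $o(\Theta_1)$. We claim that for $n'\le n''\le n$,
\begin{equation}\label{eq:mono}
m_r(n'')-m_r(n')=(1+o(1))\int_{[n',n'')}\Theta_r+o(m_r(n'')),
\end{equation}
for $r=1$ in all cases, and for every $r$ outside case III.

Take $r=1$. Since $h\le2Lm_1$ on $\cR$, Lemma~\ref{lem:noise}(b) gives \eqref{eq:mono} with error $o(\max_{t\le n''}m_1(t))$. Choosing $n'$ to be the maximizer shows that this maximum is $(1+o(1))m_1(n'')$. This proves \eqref{eq:mono}, and with Proposition~\ref{prop:drift}(a) it gives
\begin{equation}\label{eq:clock}
\int J/m_1\le C\mu,\qquad\int J\le C\mu^2 .
\end{equation}
For $r\ge2$ outside case III, \eqref{eq:clock} makes the integral of $\tO(Jm_r/m_1)$ negligible against the running maximum of $m_r$. The same argument then applies. In particular, $m_r(n)\ge h/(2L)$ whenever \eqref{eq:mono} holds.

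In case III with $r\ge2$, the last term of \eqref{eq:mono} is replaced by
\begin{equation}\label{eq:err3}
\tO(\mu^2)+O\Big(L^{-10}\big(h+\max_{[n',n'')}|m_r|\big)\Big)=O(\mu/L^7).
\end{equation}
If $m_r(n)<0$, consider the final stretch of steps on which $m_r<0$. It starts above $-(1+o(1))Lh$. By (R3), the left side of \eqref{eq:err3} is $o(h+\mu^{3/2})$ on it. Hence $m_r(n)\ge-2Lh-\mu^{3/2}$.

In all cases, if $m_r(n)>\mu$, consider the final stretch on which $m_r>m_1$. It starts below $CL^2\mu$, and $\Theta_r\le C\Theta_1$ on it. We conclude that $|m_r(n)|\le CL^2\mu$, and therefore $\int\Theta_r\le CL^2\mu$.

\emph{Step 2: mixed moments.} By Step 1 and Proposition~\ref{prop:drift}(b), $\int\sum_{p,q}|\Gamma_r^{pq}|\le L^3\mu\le d^{-\epsilon/2}$. Outside case III, the part with $q$ odd is at most $Cm_r(n)$. In case II, the part with $p+q$ odd is $\tO(h\mu)$. Apply Lemma~\ref{lem:parity} to each of the three classes. Together with Step 1, this gives (R1), (R3) and (R4) at step $n$.

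\emph{Step 3: active layers have caught up.} Suppose that $\mu\ge\mu_r$ but $m_r(n)<\mu/L^3$. Then $\mu>4Lh$. In case I this follows from $m_r(n)\ge h/(2L)$, and otherwise from $\mu_r\ge d^{-1/3}$.

Let $I$ run from the first passage of $m_1$ above $\mu/2$ to step $n$. By Step 1, $\int_IJ\ge c\mu^2$, and throughout $I$ we have $\mu/4\le m_1\le2\mu$ and $m_r\le2\mu/L^3$. So Proposition~\ref{prop:drift}(c) applies on $I$.

In case III it shows that $m_r$ gains at least $c\mu$ on $I$. By (R3) it starts above $-o(\mu)$, a contradiction.

In the other cases, split $I$ into at least $cL^2$ pieces, each with $\int J\ge C\mu^2/L^2$ for a large $C$. This is possible because one step contributes $\eta J\lesssim\mu/d\ll\mu^2$. By \eqref{eq:mono}, $m_r$ at least doubles on each piece. Then $m_r(n)\ge2^{cL^2}h/(2L)>1$, again a contradiction. This proves (R2).

\emph{Step 4: duration.} The iterates can thus leave $\cR$ only through $m_1>d^{-\epsilon}$. At that step all layers are active, and (R1) and (R2) still hold.

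While $m_1$ passes from a level $x$ to $2x$, we have $\int J\le Cx^2$, and $\int J\ge cx^2$ if the passage is completed. By Proposition~\ref{prop:drift}(d), each of the $O(L)$ passages takes time $\tO(T)$. For large $A$ they all end before step $N$, which proves the first claim.

For sharpness, take $x=m_1(0)$ in cases I and IV, and $x=d^{-1/s}$ in case III. This passage takes time at least $L^{-C}T$. If $N\le d^\zeta$, then \eqref{eq:step} gives $\eta N\le L^{-A/2}T$, so it is not completed. By (R1), all overlaps remain $\tO(x)=o(1)$.

\emph{Step 5: a negative start in case III.} Suppose $m_1(0)<0$. Consider the initial period during which $m_1<h$ and, in every layer, $|m_r|\le2Lh$, $\|z_r\|_\infty\le2L$, $u_r^{22}\in[\frac12,2]$, and the non-even moments are at most $L^{C_1}h$. Theorem~\ref{thm:struct} at scale $h$ gives $Q-W_1\lesssim h^2d^{1-K}$ on the box, because $\sW_2/\sW_1\le h$. Hence $\Gamma_1^{11}\asymp d^{1-K}$, and every other $\Gamma_r^{pq}$ is $\tO(hd^{1-K})$.

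So this period lasts time at most $CLhd^{K-1}\le T$. During it the other overlaps move by $o(h)$, and $\int\sum|\Gamma_r^{pq}|\le CLh$. By Lemma~\ref{lem:parity}, it can only end with $m_1$ reaching $h$, at a point of $\cR$. Steps 1--4 apply from there. The extra $CLh$ in the first integral of Step 2 is harmless.
\end{proof}

\subsection{Strong Recovery}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Start at the step supplied by Proposition~\ref{prop:weak}. Put $\tilde z_r=z_r-m_rg_r$ and $m_*=\min_rm_r$. Initially $\|\tilde z_r\|_\infty\le3L$. Stop if some $\|\tilde z_r\|_\infty$ exceeds $4L$, or if $m_*<d^{-2\epsilon}$. Before stopping, Lemmas~\ref{lem:macro} and~\ref{lem:noise} apply. Using $E_r\perp w_r$, the drifts are
\[
\tilde z_r(\alpha):\ -m_r\,\partial_r\cL_G\,\tilde z_r(\alpha)+\tO(h),\qquad
m_r:\ (1-m_r^2)\,\partial_r\cL_G+\tO\big(h\sqrt{1-m_r^2}\big).
\]
Since $\epsilon D\le1/10$, \eqref{eq:proxy} gives $m_r\partial_r\cL_G\ge cd^{-1/5}$. So the drift of $\tilde z_r(\alpha)$ points toward zero whenever $|\tilde z_r(\alpha)|\ge1$. Its error on any interval is $o(1)$, and hence it cannot cross from $3L$ to $4L$ in absolute value.

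When $m_r\le3/4$, its drift is at least $cm_*^{D-1}$. By Lemma~\ref{lem:noise}(b), an overlap that has reached a level $x\in[d^{-\epsilon}L^{-3},\frac12]$ never again falls below $0.9x$. So the process is not stopped up to step $N$.

Once all overlaps have reached $x\le1/4$, each reaches $2x$ within time $Cx^{2-D}$. After time $\tO(d^{\epsilon(D-2)})$, all overlaps therefore stay above $1/5$. This time is $\tO(T)$: in case I, $D=K$ and $T=d^{(K-2)/2}$, and in the other cases $T\ge d^{2/3}$.

From then on, Young's inequality bounds the drift of $m_r$ below by $c(1-m_r)-\tO(h^2)$. Unroll this linear recursion, and sum the errors by parts over windows of unit time using Lemma~\ref{lem:noise}(c). After a further time $t$,
\[
1-m_r\le e^{-ct}+\tO(h^2+\sqrt\eta+\eta d).
\]
Now $2\sqrt\eta\le d^{-1}+\eta d$. For large $A$, the time remaining until step $N$ is at least $L^2$, so the exponential is negligible. Finally, $\eta d\le L^{-2A}/T$, so the error tends to zero.
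\end{proof}

\section{Conclusions and Future Directions}

In the MSIM, information exponents need not multiply across layers. Untrained layers pass a fourth-order signal from the label to the first filter, and training all layers together turns it into recovery from $\tO(d^{2K-1})$ samples, whatever the value of $s$.

Some questions remain. For $s\ge2$ we do not cover activations with $\tau=0$, or those with $\gamma=0$ that are neither even nor odd. We do not claim that the exponent in case II is optimal, and we do not know whether squaring the output is necessary when $s\ge3$. Our lower bound concerns only \eqref{eq:sgd} under \eqref{eq:step}, so other algorithms may use fewer samples. Finally, our constants depend on $K$, and the regime of growing depth is not addressed.

\begin{thebibliography}{99}
\bibitem{ABM} E.~Abbe, E.~Boix-Adser\`a and T.~Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
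\bibitem{BGJ} G.~Ben Arous, R.~Gheissari and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR} 22, 2021.
\bibitem{B} J.~Bruna. The multiscale single-index model: a stylized model for hierarchical feature learning. arXiv:2607.03347, 2026.
\bibitem{CM} S.~Chen and R.~Meka. Learning polynomials in few relevant dimensions. COLT, 2020.
\bibitem{DB} G.~Dai and J.~Bruna. The multiscale single-index model: an MSE analysis of online SGD dynamics. arXiv:2611.09682, 2026.
\bibitem{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~D.~Lee and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.
\bibitem{DPZK} Y.~Dandi, L.~Pesce, L.~Zdeborov\'a and F.~Krzakala. The computational advantage of depth: learning high-dimensional hierarchical functions with gradient descent. 2025.
\bibitem{Fr} D.~A.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
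\bibitem{Huang} L.~Huang, X.~Liu, Y.~Liu, B.~Lang and D.~Tao. Centered weight normalization in accelerating training of deep neural networks. ICCV, 2017.
\bibitem{MM} M.~Mondelli and A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. COLT, 2018.
\bibitem{NO} M.~Nica and J.~Ortmann. Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388, 2026.
\bibitem{OS} S.~Oymak and M.~Soltanolkotabi. Learning a deep convolutional neural network via tensor decomposition. \emph{Information and Inference} 10, 2021.
\bibitem{RDKL} Y.~Ren, Y.~Dandi, F.~Krzakala and J.~D.~Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
\bibitem{Wu} W.~Wu, V.~Lecomte, M.~Winer, G.~Robinson, J.~Hilton and P.~Christiano. Estimating the expected output of wide random MLPs more efficiently than sampling. arXiv:2605.05179, 2026.
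\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
For iid $\xi_\alpha$ and $p\ge2$, centering and the Marcinkiewicz--Zygmund inequality give
\[
\Big(\E\Big|\sum_\alpha v(\alpha)\xi_\alpha\Big|^p\Big)^{1/p}\le\big(C_p\|v\|_2+|\langle v,\mathbf 1\rangle|\big)\big(\E|\xi_1|^p\big)^{1/p}.
\]
A preactivation, or one of its first two derivatives, is a sum of boundedly many such expressions. In each, $v$ is a filter or a direction of differentiation, and $\xi_\alpha$ is a feature of the previous layer or one of its derivatives. The chain rule, polynomial growth and H\"older's inequality complete the induction on the layer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $\varphi$ and $\varphi_G$ be the characteristic functions of the two pairs, and let $\mathcal D(\xi)$ be the symbol of $\mathcal D$. For $|\xi|\le d^{\epsilon/4}$, apply Taylor's formula to the logarithm of the characteristic function of each summand. This gives
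\[
\varphi(\xi)=\varphi_G(\xi)\exp\Big(\mathcal D(\xi)+\tO\big(d\,(hd^{\epsilon/4})^{P+1}\big)\Big),\qquad|\mathcal D(\xi)|\le d^{-\epsilon/3}.
\]
For $P$ large in terms of $M,\epsilon$, it follows that $|\varphi-\varphi_G\sum_{n\le P}\mathcal D(\xi)^n/n!|\le d^{-M-1}$ in this range. For every $\xi$, the same difference is at most $C(1+|\xi|)^{P^2}$.

Fix an integer $k>P^2+2+4(M+1)/\epsilon$. Cut $\Phi$ off smoothly outside a ball of radius $d^{c'}$. By polynomial growth, for small enough $c'>0$ the Fourier transform of the result is at most $Cd(1+|\xi|)^{-k}$. Fourier inversion, split at $|\xi|=d^{\epsilon/4}$, proves the expansion for the truncated function. Removing the cutoff changes each side by $O(d^{-M})$, because all moments of both pairs are $\tO(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Stop the process when some $\|z_r\|_\infty$ exceeds $6L$, and fix a layer. Write $O_{\rm m}(x)$ for a random variable whose conditional $p$-norm is $\tO(x)$ for every fixed $p$. By Lemma~\ref{lem:mom}, $\langle\widehat F,v\rangle=O_{\rm m}(\|v\|_2)$ for any $v$ determined by the past.

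\emph{The coordinates of $\widehat F$ have nearly equal second moments.} Let
\[
H(\theta_r,w_r,v)=\E\big[(\psi(y)-\psi(y'))^2\langle v,\nabla_{w_r}\psi(f_w(X))\rangle^2\big],
\]
so that $\E\widehat F(\alpha)^2=H(\theta_r,w_r,\Pi_{w_r}e_\alpha)$. The function $H$ is invariant under a common permutation of the coordinates of its arguments. If $\sigma$ swaps $\alpha$ and $\alpha'$, then $\E\widehat F(\alpha)^2=H(\sigma\theta_r,\sigma w_r,\Pi_{\sigma w_r}e_{\alpha'})$. These arguments differ from $(\theta_r,w_r,\Pi_{w_r}e_{\alpha'})$ by zero-sum vectors of norm $\tO(h)$. By Lemma~\ref{lem:mom}, $H$ is $\tO(1)$-Lipschitz on the segment between them. Hence
\begin{equation}\label{eq:iso}
\E\widehat F(\alpha)^2-\E\widehat F(\alpha')^2\lesssim h .
\end{equation}

\emph{One step.} Put $\delta=\eta\sqrt d$. Then $\delta\le h$, $\delta^2\le\eta$ and $N\delta^2\le L^{-A}$. Since $\widehat F\perp w_r$, and $|(1+x)^{-1/2}-1+x/2|\le x^2$ for $x\ge0$, the one-step increments are
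\begin{align*}
\Delta z(\alpha)&=\delta\widehat F(\alpha)-\frac{\delta^2}{2d}\|\widehat F\|_2^2\,z(\alpha)+O_{\rm m}(\delta^3),\\
\Delta u^{ij}&=\eta\langle\nabla u^{ij},\widehat F\rangle+\frac{\delta^2}d\sum_\alpha\widehat F(\alpha)^2\Big[\binom j2g(\alpha)^iz(\alpha)^{j-2}-\frac j2u^{ij}\Big]+O_{\rm m}(\delta^3).
\end{align*}
So the one-step error of $z(\alpha)$ is a martingale increment $O_{\rm m}(\delta)$ plus $\tO(\delta^2)$. Since $\|\nabla u^{ij}\|_2\lesssim1$, and by \eqref{eq:iso}, that of $u^{ij}$ is a martingale increment $O_{\rm m}(\eta)$ plus $\tO\big(\delta^2(h+|u^{ij}|+|u^{i,j-2}|)\big)$.

\emph{Summation.} Freedman's inequality \cite{Fr} states that a martingale started at zero, with increments bounded by $R$ and predictable variance at most $V$, ever exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2Rx))$. Consider at most $n$ martingale increments that are $O_{\rm m}(\rho)$, where $d\le n\le d^{2K}$. Truncate them at $\rho d^{1/4}$. Both the probability that a truncation occurs and the relative shift of the conditional means are smaller than any power of $1/d$. So all partial sums are $\tO(\rho\sqrt n)$, except with probability $d^{-3K}$.

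With $n=N$, the martingale parts are $\tO(L^{-A/2})$ for $z(\alpha)$ and $\tO(L^{-A/2}h)$ for $u^{ij}$. The remaining parts carry the factor $N\delta^2\le L^{-A}$. A union bound proves (a) and (b) for large $A$, with room to spare. For (c), take $n=\min(N,\lceil1/\eta\rceil)$ and a union bound over the starting step.
\end{proof}

\end{document}
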